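# ReLU Proximal Networks of Doubly Logarithmic Depth for Obstacle Problems in Dirichlet Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the obstacle-to-solution operator of a separable Hilbert space $\mathcal H$ that is continuously embedded in $L^2$, is closed under taking positive parts, and satisfies $(v^+,v^-)_{\mathcal H}\le0$. Examples are $H^1_0(\mathcal D)$ in any space dimension and $\mathbb R^d$ with the energy norm of any Stieltjes matrix. We construct proximal networks, made only of bounded linear operators and pointwise ReLU activations, which have $O(\log\log(1/\varepsilon))$ layers and relative error $\varepsilon$ for every obstacle in $\mathcal H$. The constant in the depth bound is absolute, and the norms of the operators are bounded in terms of $\varepsilon$ alone. The width is unrestricted, and we do not estimate the growth of the norms. For obstacle problems with an arbitrary bounded, coercive bilinear form on such a space we obtain depth $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$.

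## 1 Introduction

Obstacle problems are basic examples of variational inequalities (VIs). They describe membranes in contact with a rigid body and value functions of optimal stopping problems. Their natural setting is an energy space such as $H^1_0(\mathcal D)$, see [13].

Building on [5], Schwab and Stein [18] approximate solution operators of VIs by proximal neural networks (ProxNets). Their results are of three kinds.

- In a Hilbert space, $O(\log(1/\varepsilon))$ layers give accuracy $\varepsilon$ if the activation is the metric projection onto the constraint set [18, Theorem 4.2]. In $H^1_0(\mathcal D)$, however, evaluating this activation amounts to solving an obstacle problem (Remark 2.4).
- For matrix problems the activation is the ReLU, but the contraction bounds deteriorate with the condition number [18, Section 5].
- Superlinear convergence is proposed for a fixed matrix and a good initial guess. The underlying active set method is not expected to carry over directly to infinite dimensions [18, Remark 6.3].

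This leaves open whether ReLU networks approximate the solution operator on the unit ball of $H^1_0(\mathcal D)$ at any rate at all. We know of no later result that decides this. Universal approximation theorems for operators, such as [3], concern compact sets of inputs. The networks of [8] for obstacle problems and of [6] for linear systems emulate iterations for a discretized problem, and their bounds depend on the mesh or the condition number. Multigrid methods [10] and the nearly linear time algorithm of [1] use a number of sequential stages that grows with the number of unknowns.

We show that uniform approximation is possible, and at a superlinear rate. Let $\mathcal H$ be a function space as in the abstract (Assumption 2.2), and let $O(g)$ be the element of least norm above the obstacle $g$. Theorem 6.2 gives a ReLU ProxNet $\Psi$ with

$$\|\Psi(g)-O(g)\|_{\mathcal H}\le\varepsilon\|g\|_{\mathcal H}\quad\text{for all }g\in\mathcal H,\qquad \operatorname{depth}(\Psi)\le C\log\log(1/\varepsilon).$$

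Thus the error decays doubly exponentially in the depth. Neither $C$ nor the bound on the operator norms depends on the domain, the dimension, the coefficients or a mesh. For a single matrix, small depth already follows from universal approximation. The point is the uniform bound on the norms, which permits the passage to infinite dimensions. The width is unrestricted, so this is a statement about expression rates and gives no bound on computational cost.

The construction has three steps.

1. We penalize the constraint with a weight that depends on the obstacle. The penalization error then tends to zero uniformly on the unit ball.
2. The penalized problem is an optimal stopping problem. We solve it by an iteration that halves the error in every step, for every Markov chain.
3. A network stores a measure as the vector of square roots of its masses. In this representation, $n$ steps of the iteration can be composed in $O(\log n)$ layers.

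Several ingredients are known. Path measures of killed reversible chains are treated in [14], Hardy inequalities from superharmonic functions in [9], and stopping at Poisson times in [7]. Our iteration is a truncated form of the iterated dual bounds of [2], which go back to [17]. Its analysis uses a threshold rule, as in the prophet inequalities of [12]. The closest rate known to us is the error $O(1/n)$ after $n$ steps in [4]. The square root representation is familiar from quantum walks, and step 3 resembles pointer jumping in parallel computing.

### 1.1 Layout

Section 2 fixes the networks and the function spaces. Section 3 carries out the first two steps for matrices, and Section 4 develops the calculus for the third. Section 5 assembles the network. Section 6 passes to Hilbert spaces and to general bilinear forms, and Section 7 lists what remains open.

### 1.2 Notation

Matrices are bold, and $\mathbf 1$ is the vector of ones. Products, quotients and inequalities of vectors are taken componentwise, and $v^\pm=\max(\pm v,0)$ for vectors and functions $v$. We write $\|\cdot\|_\mu$ and $(\cdot,\cdot)_\mu$ for the norm and inner product of $L^2(\mu)$, and $f_*\mu$ for the image of $\mu$ under $f$. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse has nonnegative entries.

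## 2 ReLU ProxNets and Obstacle Problems

**Definition 2.1.** A *ReLU ProxNet* of depth $m$ between separable Hilbert spaces is a map

$$\Psi=W_{m+1}\circ\varrho\circ W_m\circ\cdots\circ\varrho\circ W_1 .$$

Here the $W_i$ are bounded linear operators, the $m$ hidden spaces are separable $L^2$-spaces, and $\varrho(v)=v^+$. We say that $\Psi$ has *weights at most* $M$ if $\|W_i\|\le M$ for all $i$.

On $L^2$, the map $\varrho$ is the proximity operator of the indicator of the positive cone. Hence $\Psi$ is a ProxNet in the sense of [18, Definition 2.2], with zero biases. It is Lipschitz continuous and positively homogeneous. Such networks can be concatenated and parallelized, and the identity $v=\varrho(v)-\varrho(-v)$ in $\ell^2$ carries any vector through a layer.

**Assumption 2.2.** The separable Hilbert space $\mathcal H$ is continuously embedded in a separable space $L^2(\mathcal D)$ over a $\sigma$-finite measure. For every $v\in\mathcal H$ we have $v^+\in\mathcal H$ and $(v^+,v^-)_{\mathcal H}\le0$.

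**Example 2.3.** The assumption holds for $H^1_0(\mathcal D)$ on a bounded open set, with the inner product $\int\nabla u\cdot\mathbf C\nabla v$ for any bounded, symmetric, uniformly elliptic coefficient $\mathbf C$. It also holds for $H^1(\mathcal D)$, for $H^s(\mathcal D)$ with $0<s<1$ and the Slobodeckij norm, and for $\mathbb R^d$ with $(u,v)_{\mathbf A}=u^\top\mathbf Av$ and a Stieltjes matrix $\mathbf A$.

The *obstacle-to-solution operator* maps $g\in\mathcal H$ to the solution $u=O(g)$ of

$$u\ge g,\qquad (u,v-u)_{\mathcal H}\ge0\quad\text{for all }v\ge g. \tag{1}$$

The projection onto $\mathcal K_0=\{v\ge0\}$ is $P_{\mathcal K_0}v=v+O(-v)$. If a load with Riesz representative $F$ is added, the solution is $F+O(g-F)$.

**Remark 2.4.** The identification of $P_{\mathcal K_0}$ with $v\mapsto v^+$ in [18, Example 4.4] is valid in $L^2$ but not in $H^1$. Let $v_n\in H^1_0(0,1)$ be sawtooth functions of norm one with $|v_n|\le1/n$, supported where a fixed $0\le\phi\in H_0^1(0,1)$ equals one. The two functions $v_n\pm\phi/n$ have distance $O(1/n)$, while the distance of their positive parts tends to one. So $v\mapsto v^+$ is not even Lipschitz continuous.

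## 3 Matrix Obstacle Problems

In Sections 3–5, $\mathcal H=\mathbb R^d$ carries the energy norm of a Stieltjes matrix $\mathbf A$. Rescaling the coordinates by the positive vector $\mathbf A^{-1}\mathbf 1$, we may assume $\mathbf A\mathbf 1>0$. Put

$$\pi_i=2\mathbf A_{ii},\qquad\mathbf L=\operatorname{diag}(\pi)^{-1}\mathbf A,\qquad\mathbf P=\mathbf I-\mathbf L,\qquad\mathbf G=\mathbf L^{-1}=\sum_{t\ge0}\mathbf P^t,\qquad\kappa=\mathbf L\mathbf 1>0 .$$

The matrix $\mathbf P$ is substochastic. It is self-adjoint for both $(\cdot,\cdot)_\pi$ and $(\cdot,\cdot)_{\mathbf A}$, and its spectrum lies in $[0,1)$. Moreover

$$\|v\|_{\mathbf A}^2=(v,\mathbf Lv)_\pi=\tfrac12\sum_{i,j}\pi_i\mathbf P_{ij}(v_i-v_j)^2+\sum_i\pi_i\kappa_iv_i^2 .$$

For an obstacle $g$ define the discrete analogue $\gamma\ge0$ of $|\nabla g|$, and a measure $q$, by

$$\gamma_i^2=\sum_j\mathbf P_{ij}(g_i-g_j)^2+\kappa_ig_i^2,\qquad q=\pi\gamma^2 .$$

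An *instance* is a pair $(\mathbf A,g)$, of any dimension, such that $g$ has no zero entry and $q$ has mass one. By continuity and homogeneity it suffices to treat instances. For an instance we have $\gamma>0$ and $1/2\le\|g\|_{\mathbf A}^2\le1$. The Cauchy–Schwarz inequality on the edges that meet a set $E$ gives

$$(g,\psi)_{\mathbf A}\le q(E)^{1/2}\|\psi\|_{\mathbf A}\qquad\text{if }\psi\text{ vanishes outside }E. \tag{2}$$

In Sections 3–5, the words *constant*, *bounded*, *tight* and *uniform* always refer to the family of all instances. A *fixed* object may depend on $\mathbf A$ but not on $g$. An *absolute* constant does not depend on any parameter either.

### 3.1 Random Walks and a Hardy Weight

A path is a finite sequence $w=(w_0,\dots,w_\ell)$ of indices. The killed walk started at $i$ has the law $\mathbb P_i(w)=1_{w_0=i}\,\mathbf P_{w_0w_1}\cdots\mathbf P_{w_{\ell-1}w_\ell}\kappa_{w_\ell}$. Let

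$$\nu(w)=\pi_{w_0}\kappa_{w_0}\mathbb P_{w_0}(w).$$

A *pointed path* $(w,t)$, $0\le t\le\ell$, is determined by its past $w^-=(w_t,\dots,w_0)$ and its future $w^+=(w_t,\dots,w_\ell)$. Reversibility gives

$$\nu(w)=\pi_{w_t}\,\mathbb P_{w_t}(w^-)\,\mathbb P_{w_t}(w^+). \tag{3}$$

Hence $\mathbb Q(w,t)=\nu(w)\gamma_{w_t}^2$ is a probability measure. Under $\mathbb Q$ the state $w_t$ has law $q$, and given $w_t=i$ the paths $w^\pm$ are independent with law $\mathbb P_i$.

**Lemma 3.1.** *Let $Zv(w)=\sum_t(\mathbf Lv)_{w_t}$. Then $\mathbb E_{\mathbb Q}[Zv\mid w_t=i]=((\mathbf I+\mathbf P)v)_i$ and $\|v\|_{\mathbf A}\le\|Zv\|_\nu\le\sqrt2\|v\|_{\mathbf A}$.*

*Proof.* We have $Zv(w)=Zv(w^-)+Zv(w^+)-(\mathbf Lv)_{w_t}$ and $\mathbb E_iZv=(\mathbf G\mathbf Lv)_i=v_i$. This proves the first claim. Expanding one factor of $(Zv)^2$ and using (3) gives $\|Zv\|_\nu^2=(\mathbf Lv,(\mathbf I+\mathbf P)v)_\pi=(v,(\mathbf I+\mathbf P)v)_{\mathbf A}$. □

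We measure the local size of the obstacle by its quadratic variation along the walk. Define

$$\sigma(w)=\Big(\sum_t\gamma_{w_t}^2\Big)^{1/2},\qquad\Lambda_i=\mathbb E_i\sigma,\qquad\beta=\gamma^2/\Lambda^2,\qquad\mathbf H\theta=\mathbf G(\beta\Lambda\theta).$$

Note that $\|\sigma\|_\nu=1$, $q=\pi\beta\Lambda^2$ and $(\mathbf H\theta,v)_{\mathbf A}=(\theta,v/\Lambda)_q$.

**Lemma 3.2.** *We have $\|\Lambda\|_{\mathbf A}\le1$ and*

$$\mathbf L\Lambda\ge\tfrac12\beta\Lambda,\qquad\mathbf G(\beta\Lambda)\le2\Lambda,\qquad\mathbf G(\beta\Lambda^{1/2})\le4\Lambda^{1/2}. \tag{4}$$

*For all $v$ and $\theta$,*

$$\|v/\Lambda\|_q\le\sqrt2\|v\|_{\mathbf A},\qquad\|\mathbf H\theta\|_{\mathbf A}\le\sqrt2\|\theta\|_q. \tag{5}$$

*Proof.* Let $\sigma'(w)$ be defined like $\sigma(w)$, with the term $t=0$ omitted. By the Markov property and Jensen's inequality,

$$(\mathbf L\Lambda)_i=\mathbb E_i[\sigma-\sigma']\ge\gamma_i^2\,\mathbb E_i\frac1{2\sigma}\ge\frac{\gamma_i^2}{2\Lambda_i}.$$

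The inequality $\Lambda_j^{1/2}\le(\Lambda_i+\Lambda_j)/(2\Lambda_i^{1/2})$ then gives $\mathbf L\Lambda^{1/2}\ge\mathbf L\Lambda/(2\Lambda^{1/2})\ge\beta\Lambda^{1/2}/4$. Applying $\mathbf G$ proves (4). By (3), the bound $\sigma(w^-)\le\sigma(w)$ and telescoping,

$$\|\Lambda\|_{\mathbf A}^2=(\Lambda,\mathbf L\Lambda)_\pi=\sum_w\nu(w)\sum_t\sigma(w^-)\big(\sigma(w^+)-\sigma'(w^+)\big)\le\|\sigma\|_\nu^2=1 .$$

By (4), the nonnegative matrix $\mathbf G\operatorname{diag}(\beta)$ has spectral radius at most $2$. It is self-adjoint for $(\cdot,\cdot)_{\mathbf A}$, with quadratic form $\|v/\Lambda\|_q^2$. This proves the first bound in (5), and the second is its adjoint. □

On pointed paths we write $\sigma^\pm=\sigma(w^\pm)$ and $r=\sigma(w)/\Lambda_{w_t}$. With $w_{\ge s}=(w_s,\dots,w_\ell)$, define further

$$J_0(w)=\Lambda_{w_0},\qquad J_n(w)=\sum_s\beta_{w_s}J_{n-1}(w_{\ge s}),\qquad R_n^\pm=J_n(w^\pm)/\Lambda_{w_t}.$$

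The next lemma justifies all truncations in Section 5.

**Lemma 3.3.**

(a) *$\mathbb Q(\sigma^-\le\eta\sigma)\le\eta^2$ for $\eta>0$, and $\mathbb E_{\mathbb Q}r\le2$.*

(b) *For all $l,n\ge0$, the product $R_l^-R_n^+$ is uniformly integrable under $\mathbb Q$.*

(c) *For a set $E$ of pointed paths let $Y_E(w)=\sum_{t:(w,t)\in E}(\beta\Lambda)_{w_t}$. Then $\|Y_E\|_\nu^2\le12\,\mathbb Q(E)^{1/3}$.*

*Proof.* (a) On each path, the sum of $\gamma_{w_t}^2$ over the times with $\sigma^-\le\eta\sigma$ is at most $\eta^2\sigma^2$. The second claim follows from $\sigma\le\sigma^-+\sigma^+$.

(b) We follow the classical proof of Hardy's inequality. Telescoping gives

$$J_n(w)^{3/2}\le\tfrac32\sum_s\beta_{w_s}\,(J_{n-1}J_n^{1/2})(w_{\ge s}).$$

The number $I_n=\mathbb E_{\mathbb Q}(R_n^+)^{3/2}=(\beta\Lambda^{1/2},\mathbb E_\bullet J_n^{3/2})_\pi$ is finite, because path lengths have exponential tails. The self-adjointness of $\mathbf G$, (4) and Hölder's inequality yield

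$$I_n\le\tfrac32\big(\mathbf G(\beta\Lambda^{1/2}),\,\beta\,\mathbb E_\bullet[J_{n-1}J_n^{1/2}]\big)_\pi\le6\,\mathbb E_{\mathbb Q}\big[R_{n-1}^+(R_n^+)^{1/2}\big]\le6I_{n-1}^{2/3}I_n^{1/3}.$$

Since $I_0=1$, we obtain $\|R_n^\pm\|_{L^{3/2}(\mathbb Q)}\le6^n$. By (4) we also have $\mathbb E_{\mathbb Q}[R_l^\pm\mid w_t]\le2^l$. Conditional independence now gives

$$\mathbb E_{\mathbb Q}\big[R_l^-R_n^+1_{R_n^+>K}\big]\le2^l6^{3n/2}K^{-1/2},$$

and the same holds with the two factors exchanged. If the product exceeds $K^2$, one factor exceeds $K$. This proves (b).

(c) For every $t$ we have $Y_E(w)\le J_1(w^-)+J_1(w^+)$. Hence $\|Y_E\|_\nu^2\le\mathbb E_{\mathbb Q}[(R_1^-+R_1^+)1_E]$, and Hölder's inequality applies. □

### 3.2 Uniformly Convergent Penalization

Let $\mathbf B\theta=\mathbf H\theta/(2\Lambda)$. This matrix is self-adjoint in $L^2(q)$. Its inverse $\theta\mapsto2\mathbf L(\Lambda\theta)/(\beta\Lambda)$ has nonpositive off-diagonal entries and, by (4), row sums at least one. Therefore, for $s\ge0$,

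$$\mathbf R_s:=(\mathbf B^{-1}+s\mathbf I)^{-1}\ \text{ has nonnegative entries and row sums at most }1/(1+s). \tag{6}$$

For $k\in\mathbb N$ put $\mathbf S=k\mathbf R_k$ and $h=\min((g/\Lambda)^+,k)$. By (6) and the contraction principle, the equation

$$V=\max(h,\mathbf SV) \tag{7}$$

has a unique solution, and $0\le V\le k$.

**Proposition 3.4.** *Let $\theta=(h-\mathbf SV)^+$ and $p=\frac k2\mathbf H\theta$. Then $\|O(g)-p\|_{\mathbf A}\le2k^{-1/6}$.*

*Proof.* The vector $y=\mathbf SV\ge0$ satisfies $(\mathbf B^{-1}+k\mathbf I)y=k\max(h,y)$. Hence $y=k\mathbf B\theta=p/\Lambda$. Let $u=O(g)$, so that $\|u\|_{\mathbf A}\le\|g\|_{\mathbf A}\le1$. Where $\theta>0$ we have $h\le g/\Lambda\le u/\Lambda$, and so

$$(p,u-p)_{\mathbf A}=\tfrac k2(\theta,u/\Lambda-y)_q\ge\tfrac k2\|\theta\|_q^2. \tag{8}$$

For $\eta>0$ let $\psi=(g-p-\eta\Lambda)^+$ and $E=\{\psi>0\}$. We use $(v^+,v^-)_{\mathbf A}\le0$, then $\mathbf L(p+\eta\Lambda)\ge0$, then (2):

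$$\|\psi\|_{\mathbf A}^2\le(g-p-\eta\Lambda,\psi)_{\mathbf A}\le(g,\psi)_{\mathbf A}\le q(E)^{1/2}\|\psi\|_{\mathbf A}.$$

Since $E\subset\{\theta>\eta\}\cup\{g/\Lambda>k\}$, Chebyshev's inequality and (5) give $\|\psi\|_{\mathbf A}\le\|\theta\|_q/\eta+\sqrt2/k$.

The vector $p+\eta\Lambda+\psi$ is admissible in (1), so $(u,u-p)_{\mathbf A}\le\eta+\|\psi\|_{\mathbf A}$. Subtracting (8) yields

$$\|u-p\|_{\mathbf A}^2\le\eta+\frac{\sqrt2}k+\frac{\|\theta\|_q}\eta-\frac k2\|\theta\|_q^2\le\eta+\frac{\sqrt2}k+\frac1{2k\eta^2}.$$

For $\eta=k^{-1/3}$ the right-hand side is at most $3k^{-1/3}$. □

### 3.3 An Iteration with Rate One Half

Adjoin an absorbing state $\dagger$ to $\mathbf S$, and let $(X_t)$ be the resulting Markov chain on $\bar I=\{1,\dots,d,\dagger\}$. Vectors are extended by zero to $\dagger$. In this subsection, $\mathbb P_i$ and $\mathbb E_i$ refer to this chain. By (6), $\mathbb P_i(X_t\ne\dagger)\le(k/(k+1))^t$.

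**Proposition 3.5.** *Suppose that $U\ge\mathbf SU$ and $V\le U\le V+\delta$ for some $\delta>0$. Put $\alpha=U-\mathbf SU$, $z=\min(U-h,\delta)$ and*

$$C_t=z(X_t)+\sum_{s<t}\alpha(X_s),\qquad U'_i=U_i-\mathbb E_i\min_{t\ge0}C_t. \tag{9}$$

*Then $U'\ge\mathbf SU'$ and $V\le U'\le V+\delta/2$.*

*Proof.* Write $D=U-U'$ and $e=U-V$. Restricting the minimum to $t\ge1$ gives $D\le\alpha+\mathbf SD$, which is the inequality $U'\ge\mathbf SU'$.

From (7) and $e\le\delta$ we get $e=\min(z,\alpha+\mathbf Se)$. Thus $e(X_t)+\sum_{s<t}\alpha(X_s)$ is a submartingale below $C_t$, and it is a martingale until the chain first meets $\{e=z\}$. By optional stopping, $e_i=\min_\tau\mathbb E_iC_\tau$, where $\tau$ ranges over stopping times. In particular $D\le e$, that is, $V\le U'$.

For $\lambda\ge0$, let $\tau$ be the first $t$ with $C_t\le\lambda$ or $\sum_{s\le t}\alpha(X_s)>\lambda$. It occurs at the latest upon absorption, and $C_\tau\le\lambda+\delta$. If $C_\tau>\lambda$, then $C_t>\lambda$ for all $t$. This holds for $t<\tau$ by the definition of $\tau$, and for $t>\tau$ because $\alpha,z\ge0$. Therefore

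$$e_i\le\lambda+\delta\,\mathbb P_i\big(\min_tC_t>\lambda\big).$$

Integration over $0\le\lambda\le e_i$ gives $\delta D_i\ge e_i^2/2$. Hence $U'-V=e-D\le e-e^2/(2\delta)\le\delta/2$. □

Starting from $U^0=k\mathbf 1$ and using $\delta=k2^{-n}$ in the step from $U^n$ to $U^{n+1}$, we obtain vectors with

$$V\le U^n\le V+k2^{-n}. \tag{10}$$

## 4 A ProxNet Calculus for Measures

### 4.1 Signals

**Definition 4.1.** A *signal* assigns to each instance a vector $\xi$ of bounded norm in a fixed separable Hilbert space. It has *depth* $m$ if for every $\delta>0$ there is $M$ with the following property. For every $\mathbf A$ there is a ReLU ProxNet $\Psi$ on $(\mathbb R^d,\|\cdot\|_{\mathbf A})$, of depth $m$ and with weights at most $M$, such that $\|\Psi(g)-\xi\|\le\delta$ for all instances $(\mathbf A,g)$.

Depth $m$ is preserved by uniform limits, by finite direct sums and by fixed linear maps of bounded norm. A signal of depth $m$ also has every larger depth.

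**Lemma 4.2.** *Let $E$ be a fixed countable set. Let $0\le t\in\ell^2(E)$ and $\xi^l\in\bigoplus_{e\in E}\mathcal X_e^l$, $l=1,\dots,n$, be signals of depth $m$. Then the following signals have depth $m+2$:*

(a) *$(\|\xi^1_e\|)_e$;*

(b) *$(t_e\,\phi(\xi_e^1/t_e,\dots,\xi_e^n/t_e))_e$, if the $\xi_e^l$ are scalars with $|\xi_e^l|\le Ct_e$ and $\phi$ is a given continuous function;*

(c) *$(t_e^{1-n}\,\xi_e^1\otimes\cdots\otimes\xi_e^n)_e$, if $\|\xi_e^l\|\le Ct_e$.*

*In (b) and (c), $C$ is a constant, and components with $t_e=0$ are zero.*

*Proof.* It suffices to treat one component by a network of depth at most two that is exact or has error at most $\delta t_e$, and whose weight bound does not depend on the spaces. The direct sum over $e$ then has the same weight bound and error at most $\delta\|t\|$. Since it is Lipschitz continuous, we can afterwards choose the networks for its inputs accurately enough. We drop the index $e$.

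Let $\Gamma_l:\mathcal X^l\to L^2(\Omega)$ be independent isonormal Gaussian processes on a probability space $\Omega$.

(a) We have $\|\xi^1\|=\sqrt{2\pi}\,\mathbb E\,\varrho(\Gamma_1\xi^1)$.

(b) By the universal approximation theorem [16, Theorem 3.1], $\phi$ is within $\delta$ of a finite sum $\sum_jc_j\varrho(v_j\cdot x+b_j)$ on $[-C,C]^n$. Use the network $\sum_jc_j\varrho(v_j\cdot\xi+b_jt)$.

(c) The map $\xi^1\otimes\cdots\otimes\xi^n\mapsto\prod_l\Gamma_l\xi^l$ extends to an isometry of the Hilbert tensor product into $L^2(\Omega)$. The first layer clips each $\Gamma_l\xi^l$ to $[-Kt,Kt]$, by the formula $\varrho(x+Kt)-\varrho(x-Kt)-K\varrho(t)$. The second layer applies (b) at each point of $\Omega$, with $\phi$ the product function. The output operator is the adjoint of the isometry. The Gaussian variables have variance at most $C^2t^2$, so clipping causes an error of at most $\delta t$ if $K=K(n,C,\delta)$ is large. □

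The depth does not depend on $n$. This will be used repeatedly.

### 4.2 Measures and Fields

**Definition 4.3.** Let $\mu$ be an instance-dependent measure of bounded mass on a fixed countable set $E$. It has *depth* $m$ if the signal $\sqrt\mu\in\ell^2(E)$ does. An instance-dependent function $\theta:E\to\mathbb R$ is a *field of depth $m$ over $\mu$* if it is tight under $\mu$ and $\phi(\theta)\sqrt\mu$ has depth $m$ for every bounded continuous $\phi$.

Since $|\sqrt x-\sqrt y|^2\le|x-y|$, the depth of measures is preserved by uniform limits in total variation. By tightness, the depth of fields is preserved by uniform limits in measure.

**Proposition 4.4.** *Each of the following operations increases the depth by at most an absolute constant. All maps between sets are fixed.*

- **(R1)** *Taking the image of a measure, its restriction to a fixed set, or its product with a fixed stochastic kernel. Taking the positive part of a linear combination of measures with constant coefficients.*
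- **(R2)** *Gluing. Given $\mu$ on $E$, measures $\mu_l$ on $E_l$ and maps $f_l:E_l\to E$ with $(f_l)_*\mu_l\le C\mu$, form the measure $\mu(e)^{1-n}\prod_{l=1}^n\mu_l(e_l)$ on the tuples with $f_1(e_1)=\dots=f_n(e_n)=e$.*
- **(R3)** *Passing from $\mu$ and a signal $\xi\in\ell^2(E)$ to the field $\xi/\sqrt\mu$, or from a bounded field $\theta\ge0$ to the measure $\theta\mu$.*
- **(R4)** *Applying a continuous function on an open set $\mathcal O\subset\mathbb R^n$ to $n$ fields that are jointly tight in $\mathcal O$.*
- **(R5)** *Passing from a field $\theta$ over $\mu$ and a measure $\mu'$ with $f_*\mu'\le C\mu$ to the field $\theta\circ f$ over $\mu'$.*
- **(R6)** *Passing from a uniformly integrable field $\theta$ over $\mu$ to its conditional expectation given $f$, a field over $f_*\mu$.*

*Proof.* (R1) Images are obtained by applying Lemma 4.2(a) to the fibers of the map. Restrictions and fixed kernels act as linear contractions on $\sqrt\mu$. For $(\sum c_l\mu_l)^+$, first form $t=(\sum\mu_l)^{1/2}$ by (a). Then apply (b) with $\phi(x)=((\sum c_lx_l^2)^+)^{1/2}$.

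(R2) Apply (c) with $t=\sqrt\mu$, where $\xi_e^l$ is the restriction of $\sqrt{\mu_l}$ to $f_l^{-1}(e)$.

(R3) Chebyshev's inequality gives $\mu(|\xi|>K\sqrt\mu)\le\|\xi\|^2/K^2$, so the quotient is tight. Clip $\xi$ to $[-K\sqrt\mu,K\sqrt\mu]$ in one layer, apply (b), and let $K\to\infty$. The second claim holds by definition.

(R4) Let $F$ be the function and let $\phi$ be bounded and continuous. Choose a compact subset of $\mathcal O$ that contains the values of the fields outside a set of small measure. Extend $\phi\circ F$ from this subset to a cube, continuously and with the same bound. Apply (b) to the fields clipped to the cube, and pass to the limit.

(R5) Apply (c) with $t=\sqrt\mu$ and $\xi^1=\phi(\theta)\sqrt\mu$, where $\xi_e^2$ is the restriction of $\sqrt{\mu'}$ to $f^{-1}(e)$.

(R6) For bounded $\theta\ge0$, the conditional expectation is the square of $\sqrt{f_*(\theta\mu)}/\sqrt{f_*\mu}$, so (R1), (R3) and (R4) apply. Adding a constant covers all bounded fields. Uniform integrability allows truncation and passage to the limit. □

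### 4.3 Composition by Doubling

Let $\bar q$ be the extension of $q$ to $\bar I$ with $\bar q(\dagger)=1$.

**Definition 4.5.** Let $\theta$ and $\theta'$ be bounded, instance-dependent functions from $\bar I$ to Euclidean spaces. We say that $\theta'$ is *sampled from $\theta$ at depth $m$* if the following holds for every $\delta>0$. There are constants $N$ and $C$, a bounded uniformly continuous function $\phi$ independent of the instance, and an instance-dependent stochastic kernel $K$ from $\bar I$ to $\bar I^N$ such that:

1. the measure $\bar q(i)K(i,\mathbf j)$ has depth $m$, and each of its one-coordinate marginals is at most $C\bar q$;
2. $\big|\theta'(i)-\sum_{\mathbf j}K(i,\mathbf j)\,\phi(\theta(j_1),\dots,\theta(j_N))\big|\le\delta$ for all $i\in\bar I$.

**Lemma 4.6.** *There is an absolute constant $c_0$ with the following properties.*

(a) *If $\theta'$ is sampled from $\theta$, and $\theta''$ from $\theta'$, both at depth $m$, then $\theta''$ is sampled from $\theta$ at depth $m+c_0$.*

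(b) *If $\theta'$ is sampled from $\theta$ at depth $m$, and the components of $\theta$ are fields of depth $m$ over $\bar q$, then the components of $\theta'$ are fields of depth $m+c_0$.*

*Proof.* (a) Choose $(N,\phi,K)$ for $\theta''$ with error $\delta$. Then choose $(N',\phi',K')$ for $\theta'$ with error $\delta'$. Given $i$, draw $\mathbf j$ from $K(i,\cdot)$. For each $l\le N$, draw $n$ independent tuples from $K'(j_l,\cdot)$. Let $K''(i,\cdot)$ be the joint law of all these states.

Let $\hat\theta_l$ be the average of $\phi'$, evaluated at the values of $\theta$, over the $n$ tuples attached to $j_l$. Then

$$\mathbb E|\hat\theta_l-\theta'(j_l)|\le\delta'+\|\phi'\|_\infty n^{-1/2}.$$

Choose first $\delta'$ small and then $n$ large. Since $\phi$ is bounded and uniformly continuous, $\mathbb E\phi(\hat\theta_1,\dots,\hat\theta_N)$ is then within $2\delta$ of $\theta''(i)$. The new marginals are bounded by $CC'\bar q$.

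Two rounds of gluing produce $\bar q(i)K''(i,\cdot)$. First, for all $l$ in parallel, glue $\mu(i,\mathbf j)=\bar q(i)K(i,\mathbf j)$ and $\bar q(j)K'(j,\mathbf j')$ over $\bar q$ along $j_l=j$. This gives $\mu(i,\mathbf j)K'(j_l,\mathbf j')$. Second, glue $n$ copies of each of these $N$ measures over $\mu$.

(b) Pull $\theta$ back along each coordinate by (R5), apply $\phi$ by (R4), and condition on $i$ by (R6). Then let $\delta\to0$. □

## 5 Solution of Matrix Obstacle Problems by ProxNets

In this section, $O(1)$ denotes an absolute constant.

**Lemma 5.1.** *The measures $q$, $\bar q$, $\mathbb Q$ and $\nu\sigma^2$ have depth $O(1)$. The function $r$ is a field of depth $O(1)$ over $\mathbb Q$.*

*Proof.* The number $\sqrt{q_i}$ is the Euclidean norm of the vector with entries $\sqrt{\pi_i\mathbf P_{ij}}(g_i-g_j)$ and $\sqrt{\pi_i\kappa_i}\,g_i$. The linear map from $g$ to all these vectors has norm at most $\sqrt2$, so Lemma 4.2(a) gives $q$. The other three measures follow from (3) and (R1).

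Glue two copies of $\mathbb Q$ over their common image $\nu\sigma^2$. This gives the measure $\nu(w)\gamma_{w_t}^2\gamma_{w_s}^2/\sigma^2$ on triples $(w,t,s)$. Restricting it to $s\ge t$, or to $s\le t$, and summing over $s$ gives $(\sigma^\pm/\sigma)^2\mathbb Q$. By (R3), the quotients $\sigma^\pm/\sigma$ are fields.

By Lemma 3.3(a) and (R4), $\sigma^+/\sigma^-$ is a uniformly integrable field. Its conditional expectation given $w^-$ is $\Lambda_{w_t}/\sigma^-$, which is therefore a field over $\mathbb Q$ by (R6) and (R5). Multiplying by $\sigma^-/\sigma$ gives $1/r$. Since $\mathbb E_{\mathbb Q}r\le2$, (R4) applies to the reciprocal. □

The next lemma converts between the energy space and fields.

**Lemma 5.2.** *The function $g/\Lambda$ is a field of depth $O(1)$ over $q$. If $\theta\ge0$ is a bounded field of depth $m$ over $q$, then $\mathbf H\theta\in(\mathbb R^d,\|\cdot\|_{\mathbf A})$ is a signal of depth $m+O(1)$.*

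*Proof.* Let $\zeta=Z(\mathbf I+\mathbf P)^{-1}g$. By Lemma 3.1, it is the image of $g$ in $L^2(\nu)$ under a fixed linear map of norm at most $\sqrt2$. By (R3), $\zeta/\sigma$ is a field over $\nu\sigma^2$. Hence $\zeta/\Lambda_{w_t}=r\zeta/\sigma$ is a field over $\mathbb Q$. It is uniformly integrable, because

$$\mathbb E_{\mathbb Q}\big[1_E|\zeta|/\Lambda_{w_t}\big]=(|\zeta|,Y_E)_\nu\le\sqrt{24}\,\mathbb Q(E)^{1/6}$$

by Lemma 3.3(c). Its conditional expectation given $w_t$ is $g/\Lambda$ by Lemma 3.1. So (R6) proves the first claim.

For the second claim, observe that

$$Z\mathbf H\theta(w)=\sum_t(\beta\Lambda\theta)_{w_t}=\sigma(w)\,\mathbb E_{\mathbb Q}[r\,\theta_{w_t}\mid w].$$

Replace $r$ by $\min(r,K)$. The conditional expectation becomes a bounded field over $\nu\sigma^2$, so the right-hand side becomes a signal in $L^2(\nu)$ of depth $m+O(1)$. The replacement causes an error of at most $\|\theta\|_\infty\|Y_{\{r>K\}}\|_\nu$, which tends to zero uniformly by Lemma 3.3. Finally, $Z$ has a fixed left inverse of norm at most one. □

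**Lemma 5.3.** *For all $k$ and $n$, the distribution of $(X_0,\dots,X_n)$ with initial measure $\bar q$ has depth $O(1)$.*

*Proof.* We first treat $\mathbf B$ in place of $\mathbf S$. For $n\ge1$ and $t_0\le\dots\le t_n$ put $r_l=r(w,t_l)$ and

$$\mathbb Q_n(w,t_0,\dots,t_n)=\nu(w)\,\Lambda_{w_{t_0}}\Lambda_{w_{t_n}}\prod_{l=0}^n\beta_{w_{t_l}}=\Big(\nu(w)\sigma^2\prod_{l=0}^n\frac{\gamma_{w_{t_l}}^2}{\sigma^2}\Big)\prod_{l=1}^nr_{l-1}r_l .$$

We have $2\mathbf B_{ij}=\mathbf G_{ij}\beta_j\Lambda_j/\Lambda_i$. By (3) and the Markov property, the image of $\mathbb Q_n$ under $i_l=w_{t_l}$ is therefore

$$2^n\,q_{i_0}\mathbf B_{i_0i_1}\cdots\mathbf B_{i_{n-1}i_n}. \tag{11}$$

The measure in parentheses is obtained by gluing $n+1$ copies of $\mathbb Q$ and restricting to ordered times. If each $r_l$ is replaced by $\min(r_l,K)$, then (R3)–(R5) show that the resulting measure has depth $O(1)$. The marginal of $(w,t_l)$ under $\mathbb Q_n$ is $R_l^-R_{n-l}^+\mathbb Q$. So the replacement removes mass at most

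$$\sum_{l=0}^n\mathbb E_{\mathbb Q}\big[R_l^-R_{n-l}^+1_{r>K}\big],$$

which tends to zero uniformly by Lemma 3.3. Thus (11) has depth $O(1)$.

Next, $\mathbf R_0=\mathbf B$ and $\mathbf R_{s+1/2}=\sum_{j\ge0}(-\tfrac12)^j\mathbf R_s^{j+1}$. By (6), this series converges uniformly in the row sum norm. After $2k$ steps we find that $\mathbf S$ is a uniform limit, in that norm, of polynomials in $\mathbf B$ with constant coefficients. Consequently

$$\mu_n(i_0,\dots,i_n)=q_{i_0}\mathbf S_{i_0i_1}\cdots\mathbf S_{i_{n-1}i_n}$$

is a uniform limit in total variation of linear combinations of images of measures of the form (11). It is then also the limit of their positive parts, and so has depth $O(1)$ by (R1).

Finally, a trajectory that is absorbed directly after $i_0,\dots,i_l$ has mass $\mu_l(i_0,\dots,i_l)-\sum_j\mu_{l+1}(i_0,\dots,i_l,j)$. The trajectory that starts at $\dagger$ has mass $\sum_iq_i$. Another use of (R1) completes the proof. □

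**Theorem 5.4.** *There are an absolute constant $C$ and a function $M:(0,1/16]\to[1,\infty)$ with the following property. For every Stieltjes matrix $\mathbf A$ and every $\varepsilon\in(0,1/16]$ there is a ReLU ProxNet $\Psi$ from $(\mathbb R^d,\|\cdot\|_{\mathbf A})$ to itself, of depth at most $C\log\log(1/\varepsilon)$ and with weights at most $M(\varepsilon)$, such that*

$$\|\Psi(g)-O(g)\|_{\mathbf A}\le\varepsilon\|g\|_{\mathbf A}\qquad\text{for all }g\in\mathbb R^d .$$

*Proof.* Let $k=\lceil(12/\varepsilon)^6\rceil$ and $n=\lceil\log_2(6k^2/\varepsilon)\rceil$. Put $\tilde p=\frac k2\mathbf H(h-\mathbf SU^n)^+$. Proposition 3.4, (5) and (10) give

$$\|O(g)-\tilde p\|_{\mathbf A}\le2k^{-1/6}+k^22^{-n}\le\varepsilon/3 .$$

Consider the sequence of bounded functions on $\bar I$

$$(h,U^0),\quad(h,U^0,\mathbf SU^0),\quad(h,U^1),\quad(h,U^1,\mathbf SU^1),\quad\dots,\quad(h,U^n,\mathbf SU^n).$$

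Each is sampled from its predecessor at depth $O(1)$, with the law of $(X_0,\dots,X_N)$ as the kernel. Indeed, $\mathbf SU^j$ is the expectation of $U^j(X_1)$. Restricting the minimum in (9) to $t\le N$ changes its expectation by at most $k(k/(k+1))^N$. The depth is given by Lemma 5.3. The marginals are at most $2\bar q$, because $\mathbf S$ is substochastic and self-adjoint in $L^2(q)$, and $\bar q$ has mass two.

We merge the $2n+1$ consecutive steps in pairs by Lemma 4.6(a), and repeat. After $\lceil\log_2(2n+1)\rceil$ rounds, the last function is sampled from the first at depth $O(\log n)$.

By Lemma 5.2, the components of $(h,U^0)$ are fields of depth $O(1)$ over $q$, and hence over $\bar q$. Lemma 4.6(b), (R4) and Lemma 5.2 now show that $\tilde p$ is a signal of depth $O(\log n)=O(\log\log(1/\varepsilon))$.

Apply Definition 4.1 with $\delta=\varepsilon/6$. The resulting weight bound depends only on $\varepsilon$, and on every instance the error is at most $\varepsilon/2\le\varepsilon\|g\|_{\mathbf A}$. Homogeneity and continuity extend the estimate to all $g$. □

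## 6 Variational Inequalities in Hilbert Spaces

We use two facts about Banach lattices. An ultraproduct of $L^2$-spaces, with componentwise lattice operations, is isometrically lattice isomorphic to an $L^2$-space [11]. The same holds for a closed sublattice of an $L^2$-space. Both follow from Kakutani's representation theorem [15, Theorem 1.b.2].

**Lemma 6.1.** *Let $\Psi_j:\mathcal X\to\mathcal Y$, $j\in\mathbb N$, be ReLU ProxNets of depth $m$ with weights at most $M$. Their pointwise weak limit along a free ultrafilter is again such a network.*

*Proof.* Take the ultraproducts of the hidden spaces and of the inner operators. Use $x\mapsto(W_1^{(j)}x)_j$ as the first operator and $(y_j)_j\mapsto\text{weak-}\lim_jW_{m+1}^{(j)}y_j$ as the last. All norms are at most $M$, and the network computes the weak limit. To make the hidden spaces separable, replace them one after another by the closed sublattice generated by the image of the preceding space. □

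**Theorem 6.2.** *There are an absolute constant $C$ and a function $M:(0,1/16]\to[1,\infty)$ with the following property. Let $\mathcal H$ satisfy Assumption 2.2 and let $\varepsilon\in(0,1/16]$. Then there is a ReLU ProxNet $\Psi:\mathcal H\to\mathcal H$, of depth at most $C\log\log(1/\varepsilon)$ and with weights at most $M(\varepsilon)$, such that*

$$\|\Psi(g)-O(g)\|_{\mathcal H}\le\varepsilon\|g\|_{\mathcal H}\qquad\text{for all }g\in\mathcal H .$$

*The same holds with $P_{\mathcal K_0}$ in place of $O$.*

*Proof.* Since $P_{\mathcal K_0}v=v+O(-v)$, the two statements are equivalent up to a change of $M$, and the same is true in Theorem 5.4. We treat the projection.

For $\lambda\in\mathbb N$ define a norm on $L^2(\mathcal D)$, equivalent to the usual one, by

$$\|u\|_\lambda^2=\min_{v\in\mathcal H}\big(\|v\|_{\mathcal H}^2+\lambda\|u-v\|_{L^2}^2\big).$$

Let $T_\lambda u$ be the minimizer. The inclusion $\mathcal H\to(L^2,\|\cdot\|_\lambda)$ and the map $T_\lambda:(L^2,\|\cdot\|_\lambda)\to\mathcal H$ are linear contractions. The Euler equation is

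$$(T_\lambda u,\varphi)_{\mathcal H}=\lambda(u-T_\lambda u,\varphi)_{L^2},\qquad\varphi\in\mathcal H .$$

Testing with $(T_\lambda u)^-$ and using Assumption 2.2 shows that $u\ge0$ implies $T_\lambda u\ge0$. Testing with $T_\lambda u$ and polarizing gives $(u,u')_\lambda=\lambda(u-T_\lambda u,u')_{L^2}$. Hence the indicators of finitely many disjoint sets of finite positive measure have a Stieltjes Gram matrix for $(\cdot,\cdot)_\lambda$.

Choose increasing spaces $\mathcal Y_j$ spanned by such indicators, whose nonnegative elements are dense in the cone $L^2_+$. Compose the $\lambda$-orthogonal projection onto $\mathcal Y_j$ with the network that Theorem 5.4 provides for $\mathcal Y_j$. This approximates the $\lambda$-projection onto $\mathcal Y_j\cap L^2_+$ with relative error $\varepsilon$. As $j\to\infty$, these projections converge pointwise to the $\lambda$-projection $P^\lambda$ onto $L^2_+$. Lemma 6.1 and the weak lower semicontinuity of the norm give a network $\Psi_\lambda$, with the same bounds, such that

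$$\|\Psi_\lambda(v)-P^\lambda v\|_\lambda\le\varepsilon\|v\|_\lambda .$$

Now let $v\in\mathcal H$. Then $T_\lambda P^\lambda v\in\mathcal K_0$ and

$$\|T_\lambda P^\lambda v-T_\lambda v\|_{\mathcal H}\le\|P^\lambda v-v\|_\lambda\le\|P_{\mathcal K_0}v-v\|_{\mathcal H}.$$

The sequence $T_\lambda v$ is bounded in $\mathcal H$ and tends to $v$ in $L^2$, so it tends to $v$ weakly in $\mathcal H$. Every weak cluster point of the bounded sequence $T_\lambda P^\lambda v$ is therefore a nearest point to $v$ in $\mathcal K_0$. Thus $T_\lambda P^\lambda v\to P_{\mathcal K_0}v$ weakly. Applying Lemma 6.1 to the networks $T_\lambda\circ\Psi_\lambda|_{\mathcal H}$ completes the proof. □

The theorem allows us to replace the abstract activation in [18, Theorem 4.2] by ReLU layers. The bilinear form need not be symmetric, and it need not satisfy a sign condition.

**Corollary 6.3.** *Let $\mathcal H$ satisfy Assumption 2.2. Let $a$ be a bilinear form with $|a(u,v)|\le C_+\|u\|_{\mathcal H}\|v\|_{\mathcal H}$ and $a(v,v)\ge C_-\|v\|_{\mathcal H}^2$, where $C_->0$. For $F,g\in\mathcal H$, let $u(F,g)\ge g$ solve*

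$$a(u,v-u)\ge(F,v-u)_{\mathcal H}\qquad\text{for all }v\ge g .$$

*For every $\varepsilon\in(0,1/16]$ there is a ReLU ProxNet $\Psi$ of depth at most $C\log(1/\varepsilon)\log\log(1/\varepsilon)$ such that*

$$\|\Psi(F,g)-u(F,g)\|_{\mathcal H}\le\varepsilon\big(\|F\|_{\mathcal H}+\|g\|_{\mathcal H}\big)\qquad\text{for all }F,g\in\mathcal H .$$

*The constant $C$ depends only on $C_\pm$, and the weight bound only on $C_\pm$ and $\varepsilon$.*

*Proof.* Let $A$ be the operator of $a$. Put $\omega=C_-/C_+^2$, $W=\mathrm{id}-\omega A$ and $b=\omega(F-Ag)$. Then $\|W\|\le L:=(1-C_-^2/C_+^2)^{1/2}<1$. The vector $v^*=u-g$ satisfies $v^*=P_{\mathcal K_0}(Wv^*+b)$, so both $\|v^*\|$ and $\|Wv^*+b\|$ are at most $\|b\|/(1-L)$.

Let $\tilde P$ be the network from Theorem 6.2 for $P_{\mathcal K_0}$, with relative error $\delta$. The iterates $v^0=0$, $v^{j+1}=\tilde P(Wv^j+b)$ satisfy

$$\|v^{j+1}-v^*\|\le(1+\delta)L\,\|v^j-v^*\|+\delta\|b\|/(1-L).$$

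Take $\delta$ to be a small multiple of $\varepsilon$, perform $O(\log(1/\varepsilon))$ steps while carrying $b$ and $g$ through the layers, and add $g$. □

## 7 Conclusions

For obstacle problems given by the inner product of a space satisfying Assumption 2.2, the expression rates of [18] improve in three respects at once. The pointwise ReLU suffices as activation. The depth drops from $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$. Neither the depth nor the weight bound depends on a discretization or a condition number. The estimate holds for all obstacles of finite energy and requires no initial guess.

Three questions remain open. We have not proved a matching lower bound, and we do not know whether the depth must grow at all as $\varepsilon\to0$. We have not estimated $M(\varepsilon)$, nor the width needed for a given matrix. Finally, the networks are not recurrent, and we do not know whether iterating a single ReLU ProxNet can give uniform convergence on the unit ball of $H^1_0(\mathcal D)$.

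## References

[1] L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

[2] N. Chen and P. Glasserman. Additive and multiplicative duals for American option pricing. *Finance Stoch.*, 11:153–179, 2007.

[3] T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks*, 6:911–917, 1995.

[4] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[5] P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. *Set-Valued Var. Anal.*, 28:491–518, 2020.

[6] B. Dörich, R. Maier, and L. Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043, 2026.

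[7] P. Dupuis and H. Wang. Optimal stopping with random intervention times. *Adv. in Appl. Probab.*, 34:141–157, 2002.

[8] M. Eigel, C. Heiß, and J. E. Schütte. Multi-level neural networks for high-dimensional parametric obstacle problems. arXiv:2504.05026, 2025.

[9] P. J. Fitzsimmons. Hardy's inequality for Dirichlet forms. *J. Math. Anal. Appl.*, 250:548–560, 2000.

[10] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

[11] S. Heinrich. Ultraproducts in Banach space theory. *J. Reine Angew. Math.*, 313:72–104, 1980.

[12] T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.*, 278:197–207, 1983.

[13] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. SIAM, Philadelphia, 2000.

[14] Y. Le Jan. *Markov Paths, Loops and Fields*. Lecture Notes in Mathematics 2026. Springer, 2011.

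[15] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.*, 8:143–195, 1999.

[17] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance*, 12:271–286, 2002.

[18] C. Schwab and A. Stein. Deep solution operators for variational inequalities via proximal neural networks. Research Report 2021-37, Seminar for Applied Mathematics, ETH Zürich, 2021.
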